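\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ren}{\mathrm{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\veto}{\textsf{VetoFL}}

\title{\bf The Privacy Price of Compressing Interactive Federated Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
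\maketitle

\begin{abstract}
A client that protects each of its $m$ records with $\rho$-concentrated differential privacy reveals only $O(K)$ bits of information, $K=m^2\rho$, however long federated training runs. Generic private compression schemes still spend at least one bit on every message. Interactive compression avoids this cost but gives no privacy guarantee. We determine how much privacy it costs to remove the dependence on the number of rounds. Every private protocol among $n$ clients can be simulated with $\tO(nK)$ event-triggered bits per client while its privacy budget grows by a factor $\tO(n)$. The factor $n$ is necessary: below it, matching the training loss on a smooth nonconvex problem takes communication linear in the number of rounds. For protocols that split their budget evenly over $T$ rounds, with arbitrary mechanisms, we find the whole trade-off. If $\rho$ may grow by a factor $\lambda$, the optimal number of bits per client is $\tT(K+\sqrt{KT}+T/\lambda)$ for $1\ll\lambda\ll n$ and $\tT(K+\min\{\sqrt{KT},nK\})$ for $\lambda\gg n$. If the server keeps only $r$ Gaussian-perturbed averages per round, the threshold moves from $n$ to $r$. In particular, private gradient descent can be simulated with $\tO(K)$ bits per client in total and a constant loss in privacy.
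\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that stay with their owners. There are $n$ clients, client $i$ holds a dataset $D_i$ of $m$ records, and a server coordinates them over many rounds to solve
\begin{equation}\label{eq:prob}
\min_{x}\Big\{f(x):=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f_{i,j}(x)\Big\},
\end{equation}
where $f_{i,j}$ is the possibly nonconvex loss on record $j$ of client $i$. The clients do not trust the server, so everything they upload must be differentially private. Their uplinks are slow, so they should also upload little.

\subsection{Motivation: compression that preserves privacy and utility}
\citet{li2022} asked for a unified account of privacy, utility and communication in this setting. Their \textsf{SoteriaFL} framework perturbs a local gradient estimator and then compresses it by a ratio $1+\omega$. This preserves privacy, but their utility bound is worse than the uncompressed one by a factor $\sqrt{1+\omega}$, and every client still speaks in every round.

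There is reason to hope for much more. If each record is protected by $\rho$-zero-concentrated differential privacy (zCDP), then by group privacy the entire run reveals $O(K)$ bits about a client, where $K:=m^2\rho$. This quantity involves neither the dimension nor the number of rounds $T$. Two lines of work exploit bounds of this kind.

\paragraph{Compressing one message.}
A single private message can be replaced by a short one with nearly the same law and comparable privacy \citep{bassily2015,feldman2021,triastcyn2021,shah2022,liu2024}. There are also quantizers whose error is exactly Gaussian \citep{hegazy2024}. For basic estimation tasks, only the stricter of the privacy and communication constraints matters \citep{chen2020}. Applied in each round, these schemes cost at least $T$ bits per client, even when a message carries only $K/T\ll1$ bits of information.

\paragraph{Compressing an interaction.}
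\citet{mcgregor2010} observed that private two-party protocols have low information cost, so that the method of \citet{barak2013} compresses them. Among $n$ parties, total information $I$ can be compressed to $\tO(nI)$ bits, which is nearly optimal \citep{kol2017,braverman2015}. These schemes do not keep individual records private. \citet{joseph2019} do preserve privacy while contacting each user once, for i.i.d.\ users with one record each. They need more users than the original protocol, and show that this is unavoidable.

\begin{table}[t]
\centering\footnotesize
\caption{Compressing a $\rho$-zCDP protocol with $n$ clients, $m$ records per client and $T$ rounds; $K=m^2\rho\ge1$. All rows but the first reproduce the law of the output up to a small total variation error.}\label{tab}
\vspace{1mm}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|c|c|}
\hline
\bf Method & \bf Applies to & \bf Privacy & \bf Total upload per client\\\hline
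\textsf{SoteriaFL} \citep{li2022}$^{(1)}$ & gradient methods in $\R^d$ & unchanged & $Td/(1+\omega)$ numbers\\\hline
Message by message \citep{shah2022,liu2024} & any mechanisms & constant loss & $\tO(K+T)$\\\hline
Interactive \citep{mcgregor2010,kol2017} & any protocol & no guarantee & $\tO(nK)$ on average\\\hline\hline
Theorem~\ref{thm:all}$^{(2)}$ & any private protocol & $\tO(n\rho)$ & $\tO(nK)$\\\hline
Theorem~\ref{thm:main}(a) & any mechanisms & $\lambda\rho$, $1\ll\lambda\ll n$ & $\tT(K+\sqrt{KT}+T/\lambda)$\\\hline
Theorem~\ref{thm:main}(b) & any mechanisms & $\lambda\rho$, $\lambda\gg n$ & $\tT(K+\min\{\sqrt{KT},nK\})$\\\hline
Theorem~\ref{thm:main}(b) & one Gaussian average & $O(\rho)$ & $\tT(K)$\\\hline
\end{tabular}

\vspace{1mm}
\parbox{0.92\textwidth}{``Any mechanisms'' means that each round is $(\rho/T)$-zCDP. (1) The utility bound loses a factor $\sqrt{1+\omega}$. (2) Uses event-triggered messages; privacy holds in the corresponding $(\epsilon,\delta)$ form.}
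\end{table}

\paragraph{Goal.}
We study the question of \citet{li2022} for all algorithms at once:
\begin{center}
\emph{Can every private federated protocol be run with communication that depends on its privacy budget\\ rather than on its length, and how much privacy does this cost?}
\end{center}

\subsection{Our contributions}
It can, and the price is a factor $n$ in $\rho$, that is, $\sqrt n$ in $\epsilon$. Table~\ref{tab} summarizes the results.
\begin{enumerate}
\item We compress \emph{every} private protocol, with no assumption on how its privacy arises, to $\tO(nK)$ event-triggered bits per client at a privacy cost of a factor $\tO(n)$ (Theorem~\ref{thm:all}).
\item We prove that the factor $n$ is necessary (Theorems~\ref{thm:lower} and~\ref{thm:main}). The lower bound concerns the training loss on a smooth instance of \eqref{eq:prob} and holds for all interactive protocols. It separates private from non-private communication exponentially. On this instance, compression by any ratio $1+\omega\le n$ costs a factor of order exactly $\sqrt{1+\omega}$ in utility when $T$ is large (Corollary~\ref{cor:omega}).
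\item For protocols with equal per-round budgets, a single framework, \veto, attains the optimal trade-off between privacy and communication up to logarithmic factors (Theorem~\ref{thm:main}). For Gaussian noise, the price of round-independent communication is the number of separate averages that the server keeps. It is a constant for standard FL.
\end{enumerate}

We use several known ideas. Rejection sampling of long blocks of a transcript is due to \citet{barak2013}. Asking a client rarely, for an amplified answer, appears in \citet{joseph2019}. Accepting with an exponential probability through a Poisson number of tests comes from exact simulation of diffusions \citep{beskos2005}. Theorem~\ref{thm:all} uses dyadic noise \citep{dwork2010} and accounting for a fixed pair of inputs in the spirit of \citet{feldman2021b}. Lemma~\ref{lem:energy} is a fingerprinting argument \citep{dwork2015,cai2024}. The main new ingredients are a way to cut and test blocks that respects record-level privacy, and an inequality for martingales on trees (Lemma~\ref{lem:tree}). The inequality shows that clients who speak rarely cannot all steer the same path.

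\section{Preliminaries}\label{sec:pre}
Throughout, $K=m^2\rho\ge1$, and $c,C$ are positive absolute constants. We write $\clip_a$ for projection onto $[-a,a]$ and $\clip=\clip_{1/2}$. For an error $\beta\in(0,1/2)$ we put $L=C_0\log(2nmTK/\beta)$, with $C_0$ a large absolute constant. The symbols $\tO$ and $\tT$ hide powers of $L$. They hide no dependence on the dimension.

\paragraph{Protocols and communication.}
All parties share public randomness $W$ that is independent of the data. In each of a bounded number of steps, the server names a client as a function of $W$ and the bits sent so far. That client answers with one bit, computed from its data, its private coins, $W$ and the earlier bits. The \emph{view} is $W$ together with the transcript, and the output is a function of the view. The server follows the protocol, and only the uplink is charged.

A protocol uses $B$ bits per client if no client ever answers more than $B$ times. In an \emph{event-triggered} protocol, as in lazy aggregation \citep{chen2018}, a client answers $0$ by staying silent. Each answer $1$ is then charged $\lceil\log_2(S+1)\rceil$ bits, where $S$ bounds the number of steps, so timing carries no free information. In either model there are at most $2^{nB}$ transcripts for each $W$. Our lower bounds use only this fact. Among the upper bounds, only Theorem~\ref{thm:all} is event-triggered.

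We use the standard \emph{rectangle property}: given $W$, the probability of a transcript is a product of $n$ factors, each depending on one client's data only. In particular, independent inputs stay independent given any prefix of the view.

\paragraph{Local differential privacy.}
Two inputs are neighbors if they differ in one record of one client. Two laws are \emph{$\kappa$-close} if their R\'enyi divergences satisfy $\Ren_\alpha\le\alpha\kappa$ in both directions for all $\alpha>1$.

\begin{definition}[Privacy]
A protocol is $\rho$-zCDP if its views on neighboring inputs are $\rho$-close. It is $(\epsilon,\delta)$-LDP if the laws $P,P'$ of these views satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.
\end{definition}

The following facts are from \citet{bun2016}. The zCDP parameters add under adaptive composition. Changing $k$ records gives $k^2\rho$-close views. Two $\kappa$-close laws satisfy the $(\kappa+2\sqrt{\kappa\log(1/\delta)},\delta)$ inequality. Adding $\cN(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.

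\begin{definition}[Simulation]
A protocol is a $\beta$-simulation of a target if, on every input, their outputs are within total variation distance $\beta$.
\end{definition}

A simulation inherits every utility guarantee of its target, up to failure probability $\beta$.

\paragraph{Two classes of targets.}
Both classes have $T$ rounds and allow real-valued messages.
\begin{itemize}
\item \emph{Arbitrary mechanisms ($\cA$).} In each round, each client applies a $(\rho/T)$-zCDP mechanism to its data with fresh coins. The mechanism may depend on all messages of earlier rounds. The output is the list of all messages. An example is \textsf{SoteriaFL-GD} with any compressor.
\item \emph{$r$ Gaussian averages ($\cG_r$).} The clients form $r$ groups of size $g=n/r$. In round $t$, client $i$ computes a vector $u_i^t\in\R^d$ of norm at most $1$ and sensitivity at most $2/m$, and adds $\cN(0,(2T/K)I)$. The server keeps only the group averages, and $u_i^t$ is a function of $D_i$ and the earlier averages. The dimension $d$ is arbitrary. After rescaling, the output consists of
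\begin{equation}\label{eq:gauss}
y_a^t\sim\cN(\mu\bar u_a^t,I),\qquad \mu^2=\frac K{2\tau},\qquad \tau:=\frac Tg,
\end{equation}
where $\bar u_a^t$ is the mean over group $a$. Private full-batch gradient descent with any server optimizer lies in $\cG_1$.
\end{itemize}
Note that $\cG_n\subset\cA$. For the class $\cA$ we set $r=n$, $g=1$ and $\tau=T$. We fix an arbitrary public dataset $D^0$ of $m$ records.

\section{Warm-up: Compressing One Message at a Time}
The baseline is minimal random coding \citep{havasi2019,shah2022}. Public randomness supplies many sample outputs of the mechanism on $D^0$. The client picks one with probability proportional to its likelihood ratio and sends its index. We need the following zCDP version.

\begin{theorem}[Message-by-message compression]\label{thm:warm}
Every target in $\cA$ has a $32\rho$-zCDP $\beta$-simulation with $O(K+TL)$ bits per client.
\end{theorem}

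This will turn out to be nearly optimal when $T\le K$. For longer protocols, most messages must be produced without hearing from their sender.

\section{\veto: A Unified Framework for Private Compression}
\subsection{The framework}
We cut the output of the target into consecutive \emph{blocks}. The server proposes the next block without seeing any data, and a few random clients get a noisy chance to veto it. The clients are partitioned into \emph{pools} of size $w$. Each block is assigned in advance to a pool, and each pool receives at most $H$ blocks.

A \emph{test} of a proposal $Y$ draws one or two clients independently and uniformly from the pool. It may also draw public randomness $Z$. Each chosen client returns an independent sign whose mean $b\in[-\frac12,\frac12]$ is determined by its data, the accepted blocks, $Y$ and $Z$. The test combines these answers into one sign. We write $x(Y)$ for the mean of this sign given $Y$.

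\begin{algorithm}[ht]
\caption{\veto}\label{alg}
\begin{algorithmic}[1]
\REQUIRE rate $p\in(0,1]$, number of trials per pool $M$, cap $B$
\STATE \emph{Schedule:} for each pool and each $k\le M$, draw $J_k\sim\mathrm{Poisson}(2p)$, and draw the types and the clients of $J_k$ tests. Let $n_{k,i}$ be the number of answers that these tests request from client $i$.
\STATE Abort if $\sum_k n_{k,i}^2>B$ for some client $i$.
\FOR{each block in order}
\REPEAT
\STATE Take the next unused trial $k$ of the block's pool, and abort if there is none.
\STATE \emph{Proposal:} draw $Y$ from a public law $Q$ that depends only on the accepted blocks.
\STATE \emph{Veto:} run all $J_k$ tests on $Y$.
\UNTIL{no test returns $-1$}
\STATE Append $Y$ to the output.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Generic assumption and unified theory}
\begin{assumption}[Generic assumption on the tests]\label{ass}
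There are $\gamma,s\ge0$ with the following property for every input, block and sequence of earlier blocks. Let $P$ be the conditional law of the block in the target. Let $b,b'$ be the means of a client's answer on two neighboring datasets. Then
\begin{equation}\label{eq:ass}
\E_{Y\sim Q}\Big|e^{p\,x(Y)}-\frac{dP}{dQ}(Y)\Big|\le\gamma,\qquad
\E_{Y\sim Q,\,Z}\cosh\big(t(b-b')\big)\le e^{t^2s^2}\quad\text{for all }t\ge1 .
\end{equation}
\end{assumption}

The first condition says that a test estimates the log-likelihood ratio with almost no bias. The second bounds the sensitivity of an answer on average over the proposal. A worst-case bound would grow with the dimension and with the length of the block.

\begin{theorem}[Privacy, accuracy and communication of \veto]\label{thm:unified}
Under Assumption~\ref{ass}, take $M=\lceil16H+64L\rceil$ and $B=48pM/w+4L(L+4)^2$. Then Algorithm~\ref{alg} uses $B=O(pH/w+L^3)$ bits per client and is $9Bs^2$-zCDP. It simulates the target with error at most $nH\gamma+O(nMe^{-L})$.
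\end{theorem}

\section{Compressing Private Protocols}
\subsection{Two protocols within the framework}
Suppose that a pool consists of $r_0$ groups, and that a block consists of that pool's outputs in at most $h$ consecutive rounds. We use either $r_0=h=1$, or $r_0=r$ with any $h$. Put $\Lambda=r_0/p$ and $\theta^2=\Lambda^2hK/\tau$.

\paragraph{Test for $\cA$.}
Let $Q$ be the law of the block when all clients hold $D^0$. Let $\ell_i(Y)$ be the sum of the log-likelihood ratios, $D_i$ against $D^0$, of client $i$'s messages in $Y$. The test returns the answer of one client, with mean $\clip(\Lambda\ell_i(Y))$.

\paragraph{Test for $\cG_r$.}
Let $Q=\cN(0,I)$. Let $A_i(Y)$ be the vector, indexed like $Y$, that equals $r_0\mu u_i^t$ in the position of round $t$ and client $i$'s group, and zero elsewhere. Here $u_i^t$ is evaluated along the proposal. With probability $\frac12$, the test returns one client's answer, with mean $\clip(2\langle A_i,Y\rangle/p)$. Otherwise it draws $Z\sim\cN(0,I)$, asks two clients for signs with means $\clip(\langle A_i,Z\rangle/\sqrt p)$, and returns minus their product.

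\begin{lemma}[Both tests satisfy Assumption~\ref{ass}]\label{lem:tests}
If $\theta^2\le1/(36L)$, then Assumption~\ref{ass} holds with $\gamma=8ne^{-L}$ and $s^2=8\theta^2/m^2$.
\end{lemma}

One choice is to test single messages rarely. The other is to test many rounds of all clients at once.

\begin{corollary}[Rare tests]\label{cor:rare}
For every $\lambda\ge1$, every target in $\cA$ or $\cG_r$ has an $O(\lambda\rho)$-zCDP $\beta$-simulation with $\tO(K+\sqrt{K\tau}+\tau/\lambda)$ bits per client.
\end{corollary}

\begin{corollary}[Long blocks]\label{cor:long}
Every target in $\cA$ or $\cG_r$ has an $O(r\rho)$-zCDP $\beta$-simulation with $\tO(K+\min\{\sqrt{K\tau},rK\})$ bits per client.
\end{corollary}

\subsection{Arbitrary private protocols}
In a general protocol, the moments at which a client spends its privacy budget may themselves be secret. This happens with sparse-vector methods and with individual privacy filters. The server then cannot place the block boundaries. We let the clients place them by raising noisy alarms.

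\begin{theorem}[Every private protocol can be compressed privately]\label{thm:all}
Let $\Pi$ be any $\rho$-zCDP protocol with at most $N$ steps, and define $L$ with $N$ in place of $T$. Then the view of $\Pi$ has an event-triggered $\beta$-simulation with $\tO(nK)$ bits per client that is
\[
\big(\rho'+2\sqrt{\rho'\log(2/\beta)},\ \beta\big)\text{-LDP},\qquad \rho'=\tO(n\rho).
\]
\end{theorem}

For $n\rho\le1$ this gives $\epsilon=\tO(\sqrt{n\rho})$. For two parties, it gives a private version of the compression result of \citet{mcgregor2010}, with polylogarithmic privacy loss, in the event-triggered model.

\section{Lower Bounds and the Optimal Trade-off}
\paragraph{A hard learning problem.}
There are $r$ groups, and $a(i)$ is the group of client $i$. A model is a path $y=(y_1,\dots,y_T)$ with $y_t\in\{\pm1\}^r$. A record $\xi_{i,j}$ assigns a sign $\xi_{i,j}(v)$ to every prefix $v$ of length less than $T$. This sign is the record's preferred next move for its own group, and
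\begin{equation}\label{eq:loss}
f_{i,j}(y)=-\frac1T\sum_{t=1}^T y_{t,a(i)}\,\xi_{i,j}(y_{<t})\in[-1,1].
\end{equation}
For $x\in\R^{rT}$, the loss is the expectation of \eqref{eq:loss} over independent signs $y_k$ with means $\sin x_k$. The data are drawn as follows. The numbers $\psi_a(v)$ are independent and uniform on $[-1,1]$. Given $\psi$, the signs $\xi_{i,j}(v)$ are independent with means $\psi_{a(i)}(v)$.

The \emph{gain} of a protocol is $-\E f(\hat x)$, where $\hat x$ is its output. A protocol that ignores the data has gain zero.

\begin{theorem}[Privacy-utility-communication lower bound]\label{thm:lower}
These losses are $3$-smooth and have gradients of norm at most $1$.
\begin{enumerate}
\item[(a)] If $K\le\tau$, some target in $\cG_r$ has gain at least $\frac19\sqrt{K/\tau}$. For $r=n$ it can be run with one bit per client per round.
\item[(b)] Every protocol with $B$ bits per client, event-triggered or not, has gain at most
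\[
\frac{26}{\tau}\sqrt{\min\{B,\ m^2\iota\}\,\Big(B+\frac\tau r\Big)} .
\]
Here one may take $\iota=\rho'$ if the protocol is $\rho'$-zCDP, and $\iota=\infty$ in general. One may take $\iota=C\epsilon^2$ if $B\le T$ and the protocol is $(\epsilon,\delta)$-LDP with $\epsilon\le1$ and $\delta\le\epsilon^4/(nT)$.
\end{enumerate}
\end{theorem}

Together with the upper bounds, this determines the trade-off.

\begin{theorem}[Optimal trade-off]\label{thm:main}
Let $\beta\le1/(36\sqrt T)$. For the class $\cA$ or $\cG_r$, let $B^*(\lambda)$ be the least $B$ such that every target in the class has a $\lambda\rho$-zCDP $\beta$-simulation with $B$ bits per client.
\begin{enumerate}
\item[(a)] If $C\le\lambda\le cr$, then $B^*(\lambda)=\tT\big(K+\sqrt{K\tau}+\tau/\lambda\big)$.
\item[(b)] If $Cr\le\lambda\le\infty$, then $B^*(\lambda)=\tT\big(K+\min\{\sqrt{K\tau},\,rK\}\big)$.
\item[(c)] If $n\rho\le1$ and $T\ge K$, there is a $\rho$-zCDP protocol with $nT$ steps with the following property. Every $(\epsilon,\delta)$-LDP $\beta$-simulation of it with $\epsilon\le c\sqrt{n\rho}$ and $\delta\le\epsilon^4/(nT)$ uses at least $T/n$ bits per client.
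\end{enumerate}
The lower bounds lose no logarithmic factors and also hold for event-triggered protocols.
\end{theorem}

For long protocols, $B^*$ falls from linear in $T$ to polylogarithmic in $T$ as $\lambda$ crosses a constant-factor window around $r$. Beyond this window, giving up privacy altogether saves at most logarithmic factors. Parts (b) and (c) show that both the communication and the privacy loss in Theorem~\ref{thm:all} are optimal up to such factors.

\begin{corollary}[The factor $\sqrt{1+\omega}$]\label{cor:omega}
Let $r=n$, let $B$ be an integer with $\max\{K,T/n\}\le B\le T$, and put $1+\omega=T/B$. The best gain of a $\rho$-zCDP protocol with $B$ bits per client is $\Theta\big(m\sqrt\rho/\sqrt{(1+\omega)T}\big)$.
\end{corollary}

Here the penalties for privacy and compression multiply, as they do in the guarantees of \citet{li2022}. The corollary measures utility by training loss and makes no claim about their gradient-norm criterion.

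\section{Conclusion}
Every private federated protocol can be compressed to a length governed by its privacy budget. The price is a factor $\tT(n)$ in that budget in general, and a constant when the server uses a single Gaussian average. Our bounds are worst-case over the dimension, so plain quantization can be cheaper for small models. We do not charge for the downlink or for evaluating likelihood ratios. It remains open whether Theorem~\ref{thm:all} holds without event-triggered messages, as its counterpart for $\cA$ does.

\appendix
\section*{\Large Appendix}
Appendix~\ref{app:warm} gives a moment lemma and proves Theorem~\ref{thm:warm}. Appendices~\ref{app:unified} and~\ref{app:tests} analyze \veto. Appendix~\ref{app:all} treats arbitrary protocols, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}
R\'enyi divergence increases with its order. To prove $\kappa$-zCDP it therefore suffices to show that $e^{u\Ren_{1+u}}\le e^{u^2\kappa}$ for all $u\ge1$. We call $e^{u\Ren_{1+u}}$ the \emph{moment}. If two joint laws share their first marginal, their moment is the expectation of the conditional moment.

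\begin{lemma}\label{lem:cosh}
Let $P,P'$ be $\kappa$-close, let $z=\log(dP/dP')$, and let $t,u,\Lambda\ge1$.
\begin{enumerate}
\item[(a)] Under both $P$ and $P'$, $\E\cosh(tz)\le e^{2t^2\kappa}$.
\item[(b)] If $|\tilde z|\le\Lambda|z|$ and a probability law $\nu$ satisfies $\nu\le2(P+P')$ on $\{\tilde z\ne0\}$, then $\E_\nu\cosh(t\tilde z)\le e^{8t^2\Lambda^2\kappa}$.
\item[(c)] If $\nu'\propto e^{-\zeta}\nu$ on a finite set, then $e^{u\Ren_{1+u}(\nu\|\nu')}\le\E_\nu\cosh(2u\zeta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\E_Pe^{tz}\le e^{t(t+1)\kappa}$ and $\E_Pe^{-tz}=\E_{P'}e^{-(t-1)z}\le e^{t(t-1)\kappa}$. The case of $P'$ is symmetric.

(b) By (a), $\E_\nu\cosh(t\tilde z)-1\le4(e^{2t^2\Lambda^2\kappa}-1)\le e^{8t^2\Lambda^2\kappa}-1$.

(c) The moment equals $(\E_\nu e^{-\zeta})^u\,\E_\nu e^{u\zeta}\le\E_\nu e^{-u\zeta}\,\E_\nu e^{u\zeta}\le(\E_\nu\cosh u\zeta)^2\le\E_\nu\cosh(2u\zeta)$.
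\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Consider one message, with law $P$ on $D_i$ and $Q$ on $D^0$. Let $R=dP/dQ$, $\gamma=e^{-L}$ and $\varphi=\max\{R,\gamma\}$. By group privacy, $\E_QR^2\le e^{2K/T}$. Draw $M=1+\lceil e^{2K/T}\gamma^{-4}\rceil$ public samples from $Q$. The client selects one with probability proportional to $\varphi$ and sends its index. This costs $O(K/T+L)$ bits.

Let $\bar\varphi$ be the mean of $M-1$ independent weights. Then $\bar\varphi\ge\gamma$, and $\Pr[\bar\varphi<1-\gamma]\le\gamma^2$ by Chebyshev's inequality applied to $R$. The law $\nu$ of the selected sample therefore satisfies
\[
\frac{d\nu}{dQ}\le\varphi\,\frac M{M-1}\,\E\frac1{\bar\varphi}\le\varphi\,(1+\gamma^4)\Big(\frac1{1-\gamma}+\gamma\Big)\le(1+3\gamma)\varphi .
\]
Since $\varphi\le R+\gamma$, the law $\nu$ is within distance $5\gamma$ of $P$.

Let primes refer to a neighboring dataset and put $\tilde z=\log(\varphi/\varphi')$. Then $|\tilde z|\le|\log(R/R')|$. If $\tilde z\ne0$, then $\max\{R,R'\}>\gamma$, so $\varphi\le R+R'$. Apply Lemma~\ref{lem:cosh}(c) given the samples, and then Lemma~\ref{lem:cosh}(b). The moment is at most $\E_\nu\cosh(2u\tilde z)\le e^{32u^2\rho/T}$. Composing over the rounds gives $32\rho$-zCDP, and the total error is at most $5nT\gamma\le\beta$.
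\end{proof}

\section{Proof of Theorem~\ref{thm:unified}}\label{app:unified}
\paragraph{Communication.} Client $i$ sends at most $\sum_kn_{k,i}\le\sum_kn_{k,i}^2\le B$ bits.

\paragraph{Accuracy.}
First run the algorithm with an infinite schedule and no aborts. A proposal $Y$ is accepted with probability
\[
\E\Big(\frac{1+x(Y)}2\Big)^{J}=e^{p(x(Y)-1)}\ge e^{-2}>\frac18 .
\]
So the accepted block has density proportional to $e^{px}$ with respect to $Q$. By \eqref{eq:ass}, the normalizing constant is within $\gamma$ of $1$, and the block's law is within total variation $\gamma$ of $P$. There are at most $nH$ blocks.

It remains to bound the probability of an abort. By Chernoff's bound, a pool needs more than $M$ trials with probability at most $e^{-M/64}\le e^{-L}$. Next, $\Pr[J_k>L+4]\le e^{-L}$ because $\E e^{J_k}\le e^4$. Outside these events, $n_{k,i}^2\le v:=4(L+4)^2$. By symmetry within the pool, $\E n_{k,i}^2\le\E(2J_k)^2/w\le24p/w$. The variables $X_k=\min\{n_{k,i}^2,v\}$ are independent and satisfy $\E e^{X_k/v}\le e^{2\E X_k/v}$. Hence $\Pr[\sum_kX_k>48pM/w+vL]\le e^{-L}$. A union bound gives abort probability $O(nMe^{-L})$.

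\paragraph{Privacy.}
Fix neighbors that differ at client $i$, and condition on the schedule, which is independent of the data. Consider a trial that requests $j\ge1$ answers from client $i$, and condition on the past. Given the proposal and the variables $Z$, these answers $\chi_1,\dots,\chi_j$ are independent, and all other answers have the same law on both inputs. Apply Lemma~\ref{lem:cosh}(c) with $\zeta=\sum_l\chi_l(\operatorname{atanh}b_l-\operatorname{atanh}b_l')$. Since $|\zeta|\le\frac43\sum_l|b_l-b_l'|$, the conditional moment is at most
\[
\cosh\Big(3u\sum_{l=1}^j|b_l-b_l'|\Big)\le\frac1j\sum_{l=1}^j\cosh\big(3uj(b_l-b_l')\big).
\]
By \eqref{eq:ass}, its expectation is at most $e^{9u^2j^2s^2}$. Each scheduled trial is used at most once, so the moment of the whole view is at most $\exp(9u^2s^2\sum_kn_{k,i}^2)\le e^{9u^2s^2B}$. \qed

\section{Proofs of Lemma~\ref{lem:tests} and Corollaries~\ref{cor:rare} and~\ref{cor:long}}\label{app:tests}
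\paragraph{Lemma~\ref{lem:tests} for $\cA$.}
We have $dP/dQ=\exp(\sum_i\ell_i)$, where the sum is over the pool. If no answer is clipped, then $px=\sum_i\ell_i$.

Switching client $i$ between $D^0$ and $D_i$ gives two $(hK/T)$-close laws of the block, with log-likelihood ratio $\ell_i$. This holds whatever the other clients hold, so Lemma~\ref{lem:cosh}(a) applies under both $Q$ and $P$. Taking $t=4L\Lambda$ gives, under either law,
\[
\Pr[|\Lambda\ell_i|>1/2]\le2e^{-2L+32L^2\theta^2}\le2e^{-L}.
\]
The first expectation in \eqref{eq:ass} is therefore at most $(e^{1/2}+1)\cdot2ne^{-L}\le8ne^{-L}$.

For the second, let $P_i,P_i'$ be the laws of the block when client $i$ holds $D_i$ or its neighbor and all others hold $D^0$. They are $(h\rho/T)$-close, with densities $e^{\ell_i},e^{\ell_i'}$ with respect to $Q$. We have $|b-b'|\le\Lambda|\ell_i-\ell_i'|$. If $b\ne b'$, then $\max\{\ell_i,\ell_i'\}>-1/2$, so $Q\le2(P_i+P_i')$ on this set. Lemma~\ref{lem:cosh}(b) gives $s^2=8\Lambda^2h\rho/T=8\theta^2/m^2$.

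\paragraph{Lemma~\ref{lem:tests} for $\cG_r$.}
Let $\bar A$ be the mean of the $A_i$ over the pool. By \eqref{eq:gauss}, $R:=dP/dQ=\exp(\langle\bar A,Y\rangle-\frac12\|\bar A\|^2)$. Without clipping we would have $px=\log R$.

Now $\|A_i\|^2\le hr_0^2\mu^2=p^2\theta^2/2$, and the round-$t$ part of $A_i$ depends only on earlier rounds. So each unclipped mean $X$ satisfies $\E e^{tX}\le e^{t^2\theta^2}$ for all real $t$. For the two-client test this holds over $Z$ for each fixed $Y$. In the same way, $\E e^{t(X-X')}\le e^{4t^2\theta^2/m^2}$. Clipping is a contraction, so the second condition in \eqref{eq:ass} follows.

Next, $\E(X-\clip X)^2\le\E e^{6L(|X|-1/2)}\le2e^{-2L}$. Let $U$ and $\tilde U$ be the pool averages of the unclipped and clipped means in the two-client test. Then $|\E_Z(U^2-\tilde U^2)|\le\|U-\tilde U\|_2\|U+\tilde U\|_2\le2e^{-L}$. Hence $\|px-\log R\|_{L^2(Q)}\le2e^{-L}$. Finally, $e^{px}\le2$ and $\E_QR^2\le e^{\theta^2}\le4$. The inequality $|e^a-e^b|\le(e^a+e^b)|a-b|$ and Cauchy--Schwarz give $\E_Q|e^{px}-R|\le8e^{-L}$. \qed

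\paragraph{Proof of Corollary~\ref{cor:rare}.}
Let $\bar K=36KL^3$, and suppose first that $\tau\ge\bar K$. Take $r_0=h=1$, so that $w=g$ and $H=T$. Take $p=\max\{1/\lambda,\sqrt{\bar K/\tau}\}$. Then $\theta^2=K/(p^2\tau)\le1/(36L^3)$ and $p\tau\ge\bar K\ge L^3$. Theorem~\ref{thm:unified} gives $B=O(p\tau)$, error at most $\beta$, and privacy parameter $O(p\tau\cdot\theta^2/m^2)=O(\rho/p)=O(\lambda\rho)$.

Suppose now that $\tau<\bar K$. For $\cA$, use Theorem~\ref{thm:warm}. For $\cG_r$, repeat each round $j=\lceil\bar K/\tau\rceil$ times with $j$ times the noise variance, and average the results. This reproduces the target from a member of $\cG_r$ with the same $\rho$ and with $\tau\in[\bar K,2\bar K]$. Apply the first case with $\lambda=1$. Both simulations use $\tO(K)$ bits. \qed

\paragraph{Proof of Corollary~\ref{cor:long}.}
If $\tau<r^2\bar K$, use Corollary~\ref{cor:rare} with $\lambda=r$, and note that $\tau/r\le\sqrt{\bar K\tau}\le r\bar K$. Otherwise take $r_0=r$, $w=n$, $p=1$ and $h=\lfloor\tau/(r^2\bar K)\rfloor$. Then $\theta^2\le K/\bar K$ and $H=\lceil T/h\rceil\le4rn\bar K$. Theorem~\ref{thm:unified} gives $B=O(r\bar K)$, error at most $\beta$, and privacy parameter $O(r\bar K\cdot\rho/\bar K)=O(r\rho)$. In this case $rK\le\sqrt{K\tau}$, so the bound is as claimed. \qed

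\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
Call a quantity \emph{negligible} if it is at most $e^{-L}$ times a fixed polynomial in $n,m,N,K,L$. For large $C_0$, the negligible terms below sum to at most $\beta/2$. In this appendix put
\[
\theta=\frac1{10L\sqrt n},\qquad\sigma=\frac\theta{\sqrt{8L}},\qquad\eta=\min\Big\{\frac\theta4,\frac1{2m}\Big\}.
\]

\paragraph{Step 1: smoothing.}
Pad $\Pi$ to exactly $N$ steps and regard its public randomness as the start of the history. By the rectangle property, the conditional law of the next bit depends only on the history and the speaker's data. Define it arbitrarily on impossible histories.

Form a protocol $\Pi'$ as follows. The speaker draws its bit $y\in\{\pm1\}$ from this law and sends $M$ independent signs of mean $\eta y$. The protocol continues from their majority. Take $M=\Theta((K+L)/\eta^2)$ odd and so large that all majorities are correct except with probability $e^{-4(K+L)}$. Up to this error, $\Pi'$ is a post-processing of $\Pi$, and its majorities reproduce $\Pi$. So it suffices to simulate $\Pi'$.

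The protocol $\Pi'$ has $N'=NM$ positions, and $1+\log_2N'\le L$. The sign at position $t$ has a conditional mean $b_t(D)\in[-\eta,\eta]$ that depends only on the history and the speaker's data. For two inputs $D,D'$ and a set $I$ of positions, define the \emph{energy} $\cE(I)=\sum_{t\in I}(b_t(D)-b_t(D'))^2$. Let $z(I)$ be the sum over $I$ of the conditional log-likelihood ratios of $D$ against $D'$.

\begin{lemma}\label{lem:qv}
\begin{enumerate}
\item[(a)] Fix $a>0$, a starting position and the history before it. Under either input, with probability at least $1-2e^{-L}$, every interval $I$ from that position with $\cE(I)\le a$ has $|z(I)|\le2a+\sqrt{8aL}$. The same holds if only one client's positions are counted.
\item[(b)] Suppose that $D,D'$ differ at one client. Let $\kappa=\rho$ if they are neighbors and $\kappa=K$ otherwise. Under $D$, the total energy is $O(\kappa L^2)$ except with negligible probability.
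\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Delta_t=|b_t(D)-b_t(D')|$, which is predictable. The $t$-th term of $z$ has absolute value at most $2\Delta_t$. Its conditional mean is a KL divergence up to sign, of size at most $2\Delta_t^2$. Apply the maximal Azuma--Hoeffding inequality, stopping before the energy exceeds $a$.

(b) Put $\epsilon_1=\kappa+2\sqrt{\kappa L}\in[2/m,\,2K+L]$. By Step 1, the two laws of $\Pi'$ satisfy the $(\epsilon_1,2e^{-L})$ inequality in both directions. Stop when the running log-likelihood ratio leaves $[-2\epsilon_1,2\epsilon_1]$. If it leaves upward with probability $q$ under $D$, it does so with probability at most $e^{-2\epsilon_1}q$ under $D'$. Thus $q\le2e^{-L}/(1-e^{-\epsilon_1})$, which is negligible. By symmetry, leaving downward is negligible under $D'$, and it is even less likely under $D$.

Each increment is at most $3\eta\le\epsilon_1$ in size. So from any stopping time, the remaining increment $\zeta$ of the stopped process satisfies $|\zeta|\le6\epsilon_1$ and, conditionally, $\E e^{-\zeta}=1$. Hoeffding's lemma gives $\E\zeta\le\min\{6\epsilon_1,18\epsilon_1^2\}=O(\kappa L)$. By Pinsker's inequality, the conditional expectation of the remaining energy is at most $2\E\zeta\le a_0:=C\kappa L$. By Markov's inequality, the energy grows by a further $2a_0$ with conditional probability at most $\frac12$. One position adds at most $4\eta^2\le a_0$. Hence the stopped energy exceeds $3a_0j$ with probability at most $2^{-j}$. Take $j=\lceil2L\rceil$.
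\end{proof}

\paragraph{Step 2: the simulation.}
Write $\cE_i(I)$ and $\ell_i(I)$ for the energy and log-likelihood ratio of $D_i$ against $D^0$ on client $i$'s positions in $I$. The server maintains an accepted prefix and repeats the following \emph{trial} until the prefix is complete. All noise is fresh and private.
\begin{enumerate}
\item The server extends the prefix one position at a time, as if all clients held $D^0$.
\item After each position, consider the dyadic intervals $I$ that end there, counted from the start of the trial. For each of them, client $i$ raises an \emph{alarm} if $\sqrt{\cE_i(I)}+\cN(0,\sigma^2)>\theta$, and stays silent otherwise.
\item The extension stops after the first position at which the trial has at least $n$ alarms, or at the end of the transcript. Call the extension the \emph{piece}, and let $\ell_i$ refer to the whole piece.
\item Client $i$ computes $\clip_1(\ell_i)+\cN(0,\sigma^2)$. It sends this number, clipped to $[-2,2]$ and rounded to a multiple of $e^{-L}$.
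\item If $S$ is the sum of these reports, the server accepts the piece with probability $e^{\clip_2(S)-2}\ge e^{-4}$.
\end{enumerate}
We first analyze this procedure with no limit on communication.

\paragraph{Step 3: accuracy.}
Compare a trial with a \emph{true} trial, in which the extension follows $\Pi'$ on $D$ and the same stopping rule is used. The cut is a stopping time for the signs and the independent alarm noises. So the likelihood ratio of a true piece to a proposed piece, each with its alarm noises, is $e^{\ell}$, where $\ell=\sum_i\ell_i$.

In either kind of trial, all alarm noises are at most $\theta/2$ in size except with negligible probability. On this event, an interval with an alarm has energy more than $\theta^2/4$, and an interval without one has energy at most $9\theta^2/4$. A single position has energy at most $4\eta^2\le\theta^2/4$ and raises no alarm.

A trial has at most $n+nL\le2nL$ alarms. For each client, write the piece as a union of at most $L$ dyadic intervals, and repeatedly halve any interval on which that client raised an alarm. This leaves at most $3nL$ intervals over all clients, none with an alarm. The total energy of the piece is therefore at most $7nL\theta^2=0.07/L$. By Lemma~\ref{lem:qv}(a), $|\ell|\le1$ and $|\ell_i|\le1$ for all $i$, except with negligible probability in either kind of trial.

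For such a piece, clipping and rounding have a negligible effect, because $n\sigma^2\le1/(800L^3)$. The acceptance probability is thus $e^{-2+n\sigma^2/2}\,e^\ell$ up to a negligible error. Consequently an accepted piece is within negligible total variation of a true piece. There are at most $N'$ accepted pieces. So, except with negligible probability, \emph{the accepted pieces and their alarm noises can be coupled to equal those of a true run of $\Pi'$ on $D$, cut by the same rule.} This proves accuracy.

\paragraph{Step 4: from accepted trials to all trials.}
Let $X_k\ge0$ be a cost of trial $k$ that is determined before the acceptance coin is tossed. Suppose that the accepted trials have total cost at most $V$ except with negligible probability. We claim that all trials together have cost $O(VL)$ except with negligible probability.

The first trial with $X_k>V$, if any, is accepted with conditional probability at least $e^{-4}$. So such a trial exists only with negligible probability. Put $x_k=\min\{X_k/V,1\}$ and let $a_k$ indicate acceptance. Conditionally, $\E e^{-a_kx_k}\le1-e^{-4}x_k/2$. Hence the products $\prod_k\exp(e^{-4}x_k/2-a_kx_k)$ form a nonnegative supermartingale. It exceeds $e^L$ with probability at most $e^{-L}$, which proves the claim.

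\paragraph{Step 5: communication.}
On a true run, each client has energy $O(KL^2)$ by Lemma~\ref{lem:qv}(b). A position lies in at most $L$ dyadic intervals, so the client raises $O(KL^3/\theta^2)=O(nKL^5)$ alarms. Every piece but the last has at least $n$ alarms, so there are $O(nKL^5)$ pieces.

By Steps 3 and 4, the number of trials and each client's number of alarms are $O(nKL^6)$, except with negligible probability. The server aborts if these limits are exceeded. The number of steps is then polynomial, each transmission is charged $O(L)$ bits, and each client is charged $\tO(nK)$ bits in total.

\paragraph{Step 6: privacy.}
Fix neighbors $D,D'$ that differ at client $i$, and let $\cE$ and $z$ refer to this pair. Enlarge the view by all Gaussian-perturbed numbers computed in items 2 and 4 of the trials. The actual view, including any abort, is a function of the enlarged one. Given the past, each number is Gaussian with variance $\sigma^2$. Its means under $D$ and $D'$ differ by a predictable amount $\Delta$, which is zero for clients other than $i$.

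By the triangle inequality, $\Delta^2\le\cE(I)$ for the alarm check on $I$. So a trial with piece $I$ has cost
\[
X:=\sum\Delta^2\le L\,\cE(I)+\min\{4,z(I)^2\}.
\]
On a true run, apply Lemma~\ref{lem:qv}(a) to all starting positions and to the $O(L)$ relevant values $a=2^j\rho/N'$, $j\ge0$. Except with negligible probability, all intervals satisfy $\min\{4,z(I)^2\}=O(L(\cE(I)+\rho/N'))$. The pieces are disjoint, so by Lemma~\ref{lem:qv}(b) their total cost is $O(\rho L^3)$. By Steps 3 and 4, with probability at least $1-\beta/2$ under $D$,
\[
\sum_{\text{all trials}}\frac{X}{2\sigma^2}\le\rho':=Cn\rho L^7 .
\]
The privacy loss of the enlarged view is $\sum(\Delta G/\sigma+\Delta^2/(2\sigma^2))$, where the variables $G$ are conditionally standard Gaussian. Stop the martingale part before its quadratic variation exceeds $2\rho'$. The stopped martingale exceeds $2\sqrt{\rho'\log(2/\beta)}$ with probability at most $\beta/2$. So the privacy loss exceeds $\rho'+2\sqrt{\rho'\log(2/\beta)}$ with probability at most $\beta$, which gives the stated guarantee. \qed

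\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Smoothness.}
Let $F$ be the extension of $f_{i,j}$ to $\R^{rT}$. Where no $\cos x_k$ vanishes, the variables $\chi_k=(y_k-\sin x_k)/\cos x_k$ and their pairwise products are orthonormal. Differentiation gives $\partial_kF=\E[f_{i,j}\chi_k]$ and $\partial_k\partial_lF=\E[f_{i,j}\chi_k\chi_l]$ for $k\ne l$. Also $|\partial_k^2F|\le1$, since $F$ is affine in $\sin x_k$ with slope at most $1$ in size. Bessel's inequality gives $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1+\sqrt2$. These bounds extend to all $x$ by continuity.

The server can round any $x$ to a random path with the same expected loss, and a path $y$ corresponds to $x=\pi y/2$. So we take the output to be a path $\hat y$.

\paragraph{Part (a).}
Let $u_i^t$ be client $i$'s mean of $\xi_{i,j}(\hat y_{<t})$, and let $\hat y_{t,a}$ be the sign of group $a$'s noisy average. For $r=n$ the clients need only send these signs. The group mean $\bar u=\bar u^t_a$ involves a prefix not used before, so it has its prior law and $\E\bar u^2\ge1/3$. The Gaussian distribution function satisfies $2\Phi(s)-1\ge s/2$ on $[0,1]$, and $\mu\le1$. The gain is therefore $\E[\bar u(2\Phi(\mu\bar u)-1)]\ge\mu/6\ge\frac19\sqrt{K/\tau}$.

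\paragraph{Part (b).}
View the prefixes as the nodes of a tree. For an internal node $v$ of depth $t-1$, let $X_a(v)=\hat y_{t,a}$ if $\hat y$ passes through $v$, and $X_a(v)=0$ otherwise. Let $\bar\xi_a$ be the mean record of group $a$. Then $-f(\hat y)=\frac1{rT}\sum_a\langle X_a,\bar\xi_a\rangle$. The uniform prior gives
\begin{equation}\label{eq:laplace}
\E[\psi_a\mid D]=\frac{gm}{gm+2}\,\bar\xi_a ,
\end{equation}
and the view is independent of $\psi$ given $D$. So the gain is at most $3|\Gamma|/(rT)$, where $\Gamma=\sum_a\E\langle X_a,\psi_a\rangle$. Define
\[
V=\sum_a\E\big\|\E[\psi_a\mid\view]\big\|^2 .
\]

\begin{lemma}[Steering a path]\label{lem:tree}
$|\Gamma|\le\sqrt{V\,(8nB+36T)}$.
\end{lemma}

Cauchy--Schwarz alone gives $\sqrt{V\cdot rT}$. The lemma removes the factor $r$ unless the total communication exceeds $T$.

\begin{proof}
Pad the protocol to a fixed length with constant bits. Let $\cF_k$ be generated by $W$ and the first $k$ bits. For any variable $U$, write $\Delta_kU=\E[U|\cF_k]-\E[U|\cF_{k-1}]$. Let $a_k$ be the group that speaks at step $k$, which is $\cF_{k-1}$-measurable. By the rectangle property, $\Delta_k\psi_a=0$ for $a\ne a_k$. Orthogonality of martingale increments and Cauchy--Schwarz give
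\begin{equation}\label{eq:cs}
|\Gamma|=\Big|\sum_k\E\langle\Delta_kX_{a_k},\Delta_k\psi_{a_k}\rangle\Big|\le\sqrt V\Big(\sum_k\E\|\Delta_kX_{a_k}\|^2\Big)^{1/2}.
\end{equation}

Let $q_k(v)$ be the probability, given $\cF_k$, that $\hat y$ passes through $v$. The vector $q_k$, indexed by all nodes, is a martingale. Its squared norm is at least $1$ initially and equals $T+1$ at the end. Thus
\begin{equation}\label{eq:q}
\sum_k\E\|q_k-q_{k-1}\|^2\le T .
\end{equation}

Fix $k$ and write $q=q_{k-1}$ and $\dot q=q_k-q_{k-1}$. For an internal node $v$, let $v^*$ be a child with the largest $q$, and let $e(v)=q(v)-q(v^*)$ be the mass of the other children. The children $u$ of $v$ satisfy $\sum_uq(u)^2\le q(v^*)q(v)$, so
\[
e(v)^2\le q(v)e(v)\le q(v)^2-\sum_uq(u)^2 .
\]
The right side telescopes over the tree, which gives $\|e\|\le1$.

The children other than $v^*$ have total mass $e(v)$ before the step and $e(v)+\dot q(v)-\dot q(v^*)$ after it. Since $\E[X_a(v)|\cF_k]$ is a sum of the $q_k(u)$ with fixed signs,
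\[
|\Delta_kX_a(v)|\le\sum_u|\dot q(u)|\le2e(v)+|\dot q(v)|+2|\dot q(v^*)| .
\]
The map $v\mapsto v^*$ is injective. Hence $\|\Delta_kX_a\|\le2+3\|\dot q\|$ for every $a$.

Given $\cF_{k-1}$, let $p_k\le\frac12$ be the probability of the less likely value of bit $k$, and mark quantities at that value by $\circ$. The increment $\Delta_kX_{a_k}$ takes two values and has mean zero, so
\[
\E\big[\|\Delta_kX_{a_k}\|^2\,\big|\,\cF_{k-1}\big]=\frac{p_k}{1-p_k}\|\Delta_kX_{a_k}^\circ\|^2\le2p_k\big(8+18\|\dot q^\circ\|^2\big)\le16p_k+36\,\E\big[\|\dot q\|^2\,\big|\,\cF_{k-1}\big].
\]
The binary entropy of $p_k$ is at least $2p_k$, and the transcript has at most $nB$ bits of entropy given $W$. So $\sum_k2\E p_k\le nB$. Now combine this with \eqref{eq:cs} and \eqref{eq:q}.
\end{proof}

\begin{lemma}[What the server learns]\label{lem:energy}
$V\le2n\min\{B,m^2\iota\}$, with $\iota$ as in Theorem~\ref{thm:lower}.
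\end{lemma}
\begin{proof}
Let $U$ have independent coordinates in $[-1,1]$. Hoeffding's lemma and the Donsker--Varadhan formula give, for any $O$,
\begin{equation}\label{eq:dv}
\E\big\|\E[U|O]-\E U\big\|^2\le2I(U;O).
\end{equation}
Taking $U=\psi$ gives $V\le2nB$.

For the other bound, put $S_i=\sum_j(\xi_{i,j}-\psi_{a(i)})$ and $\hat S_i=\E[S_i\mid\view,\psi]$. By \eqref{eq:laplace}, $\E[\sum_{i\in a}S_i\mid D]=2\E[\psi_a\mid D]$. The same identity then holds given the view. The $S_i$ are independent given $(\view,\psi)$, so $\E\langle\hat S_i,\hat S_{i'}\rangle=\E\langle S_i,S_{i'}\rangle=0$ for $i\ne i'$. Jensen's inequality and \eqref{eq:dv}, applied given $\psi$, yield
\[
4V\le\sum_i\E\|\hat S_i\|^2\le2nm^2\max_{i,j}I(\xi_{i,j};\view\mid\psi).
\]
It remains to bound this mutual information by $\iota$. For a $\rho'$-zCDP protocol, it is at most $\rho'$ by convexity of the KL divergence.

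For an $(\epsilon,\delta)$-LDP protocol, fix $\psi$. Let $P_1$ be the joint law of $(\xi_{i,j},\view)$, let $P_0$ be the product of its marginals, and let $R=dP_1/dP_0$. By averaging, $P_0$ and $P_1$ satisfy the $(\epsilon,\delta)$ inequality in both directions. So $q:=P_1(R>e^{2\epsilon})$ and $P_0(R<e^{-2\epsilon})$ are both at most $\delta/(1-e^{-\epsilon})\le2\epsilon^3/(nT)$.

The information is $\E_{P_0}[R\log R-R+1]$. The integrand is $O(\epsilon^2)$ where $|\log R|\le2\epsilon$, and at most $1$ where $R<e^{-2\epsilon}$. There are at most $2^{nT}$ transcripts for each $W$, so $\E_{P_1}R\le2^{nT}$. By Jensen's inequality, the remaining region contributes at most $q\log(2^{nT}/q)=O(\epsilon^2)$.
\end{proof}

By the two lemmas, the gain is at most $\frac3{rT}\sqrt{72\,n\min\{B,m^2\iota\}(nB+T)}$. Part (b) follows because $rT=n\tau$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:omega}}
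\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Corollary~\ref{cor:rare}, applied with $\lambda/C$, and Corollary~\ref{cor:long}. Since $\cG_n\subset\cA$, it suffices to prove the lower bounds for $\cG_r$.

\emph{The case $K\le\tau$.} Take the target of Theorem~\ref{thm:lower}(a). A $\beta$-simulation has gain at least $\frac19\sqrt{K/\tau}-2\beta\ge\frac1{18}\sqrt{K/\tau}$. With $c_0=468^{-2}$, Theorem~\ref{thm:lower}(b) gives
\begin{equation}\label{eq:master}
c_0K\tau\le\min\{B,m^2\iota\}\,(B+\tau/r).
\end{equation}
Bounding the minimum by $B$ gives $B=\Omega(\min\{\sqrt{K\tau},rK\})$. This minimum is at least $K$, which proves (b).

For (a), take $m^2\iota=\lambda K$ with $\lambda\le c_0r/2$. Then \eqref{eq:master} gives $B\ge c_0\tau/(2\lambda)\ge\tau/r$. Using \eqref{eq:master} again gives $2B^2\ge c_0K\tau$, which proves (a).

For (c), take $r=n$ and the one-bit version of the target. We may assume that $B\le T$, so that $\iota=C\epsilon^2$. Then \eqref{eq:master} gives $B+T/n\ge c_0T\rho/(C\epsilon^2)$. This is at least $2T/n$ when $c$ is small.

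\emph{The case $K>\tau$.} Both expressions in (a) and (b) are $\Theta(K)$. Let $d=\lceil K/\tau\rceil$, and let all records of group $a$ equal an independent uniform vector in $\{\pm1\}^{Td}$. Let $u_i^t$ be the $t$-th block of $d$ coordinates of the client's mean record, divided by $\sqrt d$. Each of the $rTd$ signs is observed in unit Gaussian noise with amplitude $\mu/\sqrt d\in[\frac12,1]$.

The signs of the output thus have average correlation at least $\frac14$ with the true signs. For a $\beta$-simulation this correlation is at least $\frac16$. By \eqref{eq:dv} and Cauchy--Schwarz, it is at most $\sqrt{2nB/(rTd)}$. Hence $B\ge\tau d/72\ge K/72$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:omega}]
Since $B\ge T/n$, Theorem~\ref{thm:lower}(b) bounds the gain by $26\sqrt{2KB}/T$. Conversely, run the one-bit protocol of Theorem~\ref{thm:lower}(a) for the first $B$ rounds with budget $\rho/B$ per round, and finish the path with uniform signs. Its gain is at least $\frac BT\cdot\frac19\sqrt{K/B}$. Finally, $\sqrt{KB}/T=m\sqrt\rho/\sqrt{(1+\omega)T}$.
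\end{proof}

\end{document}
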